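# Quadratic convergence of an inexact interior method for semidefinite programming without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical proofs that primal-dual iterates follow the central path at a fast rate require a regular solution, or at least a strictly complementary one. We remove these hypotheses for linear semidefinite programs and, more generally, for monotone semidefinite linear complementarity problems. The problem is only assumed to be strictly feasible. Started near the central path and run in exact real arithmetic, our algorithm produces strictly feasible iterates and satisfies the usual $O(\sqrt n\log(1/\epsilon))$ iteration bound. Eventually the duality gap decreases Q-quadratically, and the iterates approach the central path and converge R-quadratically to its end point. Apart from occasional set-up steps, an iteration requires one Newton system, which may be solved inexactly, and at most one linear least-squares problem of polynomial size, which is solved exactly. No information about the degeneracy of the problem is needed. We do not bound the time at which the quadratic phase begins.

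**Key words.** semidefinite programming, interior point methods, central path, strict complementarity, quadratic convergence, inexact Newton method

## 1 Introduction

Let $\mathbb S^n$ be the space of real symmetric matrices of order $n$, and let $N=n(n+1)/2$. The problem studied here is to find $w=(X,Z)$ such that

$$
w\in\mathcal F,\qquad X\succeq0,\quad Z\succeq0,\quad\langle X,Z\rangle=0. \tag{1.1}
$$

The set $\mathcal F\subset\mathbb S^n\times\mathbb S^n$ is affine, has dimension $N$, and is monotone: $\langle X-X',Z-Z'\rangle\ge0$ for any two of its elements. This is the monotone semidefinite linear complementarity problem [12]. A primal-dual pair of semidefinite programs corresponds to $\mathcal F=(X^0+\mathcal L)\times(Z^0+\mathcal L^\perp)$, where $\mathcal L$ is a subspace. Monotone linear complementarity problems, and hence convex quadratic programs, are obtained by taking $X$ diagonal and leaving the off-diagonal part of $Z$ free.

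When $\mathcal F$ contains a pair of positive definite matrices, the conditions

$$
w\in\mathcal F,\qquad X\succ0,\quad Z\succ0,\quad XZ=\mu I \tag{1.2}
$$

define the central path $w(\mu)=(X(\mu),Z(\mu))$. It tends to a solution $w^*$ as $\mu\to0$. We ask how fast this path can be followed when nothing is known about $w^*$.

For nonlinear programs, Armand and Benoist [1] proved that one Newton step per value of $\mu$ gives $w_k=w(\mu_k)+o(\mu_k)$ at subquadratic rates of decrease of $\mu_k$. Armand, Benoist and Dussault [2] obtained the same path-following property for complementarity problems and inexact steps. Both papers assume a nonsingular Jacobian at the solution, which implies strict complementarity. The classical superlinear and quadratic results for semidefinite problems also assume strict complementarity [11, 14, 19]. Without it, a large class of Newton-based interior methods cannot converge superlinearly, even on linear complementarity problems [16].

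For those problems one can exploit the analyticity of the path in $\sqrt\mu$ [21, 22]. In the semidefinite case the path is analytic in $\mu^{1/\rho}$ for some integer $\rho$, its ramification index [3]. The work closest to ours is that of Mohammad-Nezhad, Sampourmahani and Terlaky [15], who use ramification to construct superlinear predictor-corrector methods. A difficulty with any such reparametrization is that $\rho$ is not known in advance and can be exponential in $n$. The duality gap $n\mu$ is then a polynomial of degree $\rho$ in the new variable. Among non-interior methods, smoothing Newton methods converge quadratically without strict complementarity, but under primal and dual nondegeneracy [5].

We prove that **every strictly feasible problem (1.1) can be solved with quadratic convergence by one interior method whose work per iteration is polynomial in $n$** (Theorem 5.2). The solution need not be unique, nondegenerate or strictly complementary. The method starts near the central path, retains the $O(\sqrt n\log(1/\epsilon))$ bound, and is not given $\rho$. With a fixed, problem-dependent number of additional corrections per iterate, it also has the path-following property of [1, 2] (Corollary 5.3). We know of no earlier quadratic convergence result of this generality with polynomial work per iteration.

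The proof has two parts. We first show that

$$
X(\mu)=B\mu^AY(\mu)\mu^AB^\top,
$$

where $B$ is a *constant* orthogonal matrix, $A$ is diagonal and rational, and $Y(\mu)$ has a *positive definite* limit. If $A$ and $B$ were known, $\mu$ could be reduced by any factor simply by rescaling. The matrix $A$ can be read from the tangent to the path. The matrix $B$ is only known approximately, and rescaling amplifies the error.

We then show that the relevant part of $B$ solves an explicit overdetermined system whose Jacobian is always injective. A vector in its kernel would generate a unipotent symmetry of a limit problem. Such a symmetry cannot exist, because the central point of that problem is unique. The Gauss–Newton method therefore removes the error quadratically, however degenerate (1.1) is.

Several ingredients have antecedents. Asymptotic orders of the central path were studied in [6] for a class of degenerate programs, and in [20] in terms of the singularity degree. Reading exponents from the tangent extends the Tapia indicators [8]. Our Newton step is that of Nesterov and Todd [17], taken from a perfectly centered pair as in [18]. Limits under a one-parameter group, and the sets attracted to them, are standard in invariant theory [4, 10], although we use no result from that theory. Replacing a singular system by a regular overdetermined one is the aim of deflation [13]; our system is different, and its size does not depend on the singularity.

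The results are asymptotic and concern exact real arithmetic, with spectral decompositions, real powers and rounding allowed. With dense linear algebra, a Gauss–Newton step costs $O(n^8)$ operations, against $O(n^6)$ for a Newton system. If only Newton systems are used, we still obtain local convergence of order $1+1/(8\rho)$ (Theorem 5.4).

Section 2 gives the notation and the basic estimates. Section 3 states the algorithm and its global bound. Section 4 contains the two parts of the argument outlined above, and Section 5 derives the asymptotic results. Section 6 works out two examples.

## 2 Notation, assumptions and basic results

We use the trace inner product, the Frobenius norm $\|\cdot\|$ and the spectral norm $\|\cdot\|_2$. For $\theta>0$ and a square matrix $M$, we put $\theta^M=\exp((\log\theta)M)$. A dagger denotes the Moore–Penrose inverse.

Call a subset of $\mathbb S^n\times\mathbb S^n$ *admissible* if it is affine, monotone and of dimension $N$. Monotonicity is equivalent to

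$$
\|(X-Z)-(X'-Z')\|\le\|(X+Z)-(X'+Z')\|. \tag{2.1}
$$

Thus $X+Z$ parametrizes an admissible set, and the admissible sets are exactly the sets

$$
\mathcal G=\{(X,Z):X-Z=S(X+Z)+b\},
$$

where $b\in\mathbb S^n$ and $S$ is a linear operator of norm at most one. We identify $\mathcal G$ with $(S,b)$. This gives a meaning to norms, differences and limits of admissible sets.

A *frame* is a pair $(G,\mu)$, where $G$ is an invertible matrix and $\mu>0$. It defines the scaled set

$$
\mathcal G[G,\mu]=\{(G^{-1}XG^{-\top},\ \mu^{-1}G^\top ZG):(X,Z)\in\mathcal G\},
$$

which is again admissible. We write $\mathcal G[G]$ for $\mathcal G[G,1]$. Note that

$$
\mathcal G[G,\mu][G',\mu']=\mathcal G[GG',\mu\mu'].
$$

The parameters of $\mathcal G[G,\mu]$ are obtained by solving a linear system, which is nonsingular by (2.1). Hence scaling is a rational map of $(S,b,G,\mu)$ with no pole at admissible data. It is therefore smooth near such data, and Lipschitz on compact sets of them. We use this fact throughout.

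**Assumption 2.1** The set $\mathcal F$ is admissible and contains a pair of positive definite matrices.

This is our only assumption on the problem. It implies that (1.2) has a unique solution for every $\mu>0$ [12].

**Lemma 2.2** *An admissible set contains at most one pair $(Y,Y^{-1})$ with $Y\succ0$. Moreover, for $\mu>0$ and $\theta\in(0,1]$,*

$$
\frac{\theta}{2n}X(\mu)\preceq X(\theta\mu)\preceq2nX(\mu). \tag{2.2}
$$

*Proof.* If $\lambda_i$ are the eigenvalues of $Y^{-1}Y'$, then

$$
\langle Y-Y',Y^{-1}-Y'^{-1}\rangle=\sum_i(2-\lambda_i-1/\lambda_i).
$$

This is negative unless $Y=Y'$. Next, monotonicity applied to $w(\mu)$ and $w(\theta\mu)$ gives

$$
\operatorname{tr}\big(X(\mu)^{-1}X(\theta\mu)\big)+\theta\operatorname{tr}\big(X(\theta\mu)^{-1}X(\mu)\big)\le n(1+\theta),
$$

which implies (2.2). □

By (2.2), $w(\mu)$ is bounded on $(0,1]$. It is also semialgebraic, so near zero each entry is a branch of an algebraic function. By Puiseux's theorem [9], such a bounded branch is a convergent power series in a root of $\mu$. Let $\rho$ be the least positive integer such that $w(\mu)$ is a convergent power series in $\mu^{1/\rho}$ near zero. We set

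$$
w^*=\lim_{\mu\to0}w(\mu),\qquad c=\frac1{2\rho}.
$$

We now define the Newton step. The linearization of $XZ+ZX=2I$ at $(I,I)$ is $X+Z=2I$. Its solution in an admissible set $\mathcal G$ is $(I+D^*,I-D^*)$, where $D^*=S(I)+b/2$. Define the *proximity* and the *tangent* by

$$
\delta(\mathcal G)=\|D^*\|,\qquad T(\mathcal G)=\tfrac12(I+S(I)).
$$

Both are Lipschitz functions of $\mathcal G$. The tangent is the unique $T$ such that $(T,I-T)$ is parallel to $\mathcal G$. It is computed from the Newton system with a different right-hand side.

An *inexact Newton step* at a frame $(G,\mu)$ is a pair

$$
(\hat X,\hat Z)=(I+D+r/2,\ I-D+r/2)\in\mathcal F[G,\mu]
$$

whose residual $r$ satisfies

$$
\|r\|\le\eta d,\qquad d:=\|D\|,\qquad0\le\eta\le1/10. \tag{2.3}
$$

We call the forcing term $\eta$ *dynamic* if also $\eta\le d/5$. The *iterate* associated with the step is

$$
w=(X,Z)=(G\hat XG^\top,\ \mu G^{-\top}\hat ZG^{-1})\in\mathcal F.
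$$

By (2.1), every $(X',Z')$ in an admissible set $\mathcal G$ satisfies

$$
\big|\,\delta(\mathcal G)-\tfrac12\|X'-Z'\|\,\big|\le\tfrac12\|X'+Z'-2I\|. \tag{2.4}
$$

In particular,

$$
0.95\,d\le\delta(\mathcal F[G,\mu])\le1.05\,d. \tag{2.5}
$$

We measure the distance from an iterate to the path by

$$
e(w,\mu)=\max\big\{\|X(\mu)^{-1/2}XX(\mu)^{-1/2}-I\|,\ \|Z(\mu)^{-1/2}ZZ(\mu)^{-1/2}-I\|\big\}.
$$

Since the path is bounded, $\|w-w(\mu)\|=O(e(w,\mu))$ for $\mu\le1$. The next two lemmas are versions of standard estimates.

**Lemma 2.3** *Let $\delta=\delta(\mathcal F[G,\mu])\le3/5$ and $Y=G^{-1}X(\mu)G^{-\top}$. Then $\frac14I\preceq Y\preceq4I$ and $\|Y^{\pm1}-I\|\le5\delta$. If an inexact step has $d\le1/2$, its iterate is strictly feasible and*

$$
\langle X,Z\rangle=\mu\big(\|I+r/2\|^2-d^2\big)\le2n\mu,\qquad e(w,\mu)\le26\,d.
$$

*Proof.* Put $h=\|Y^{1/2}-Y^{-1/2}\|$. Monotonicity for the pairs $(Y,Y^{-1})$ and $(I+D^*,I-D^*)$ gives

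$$
h^2\le\langle D^*,Y-Y^{-1}\rangle\le\delta h\sqrt{4+h^2}.
$$

Thus $h\le2\delta/\sqrt{1-\delta^2}\le5\delta/2\le3/2$. It follows that $\|Y^{\pm1/2}\|_2\le2$ and $\|Y^{\pm1}-I\|\le2h\le5\delta$.

If $d\le1/2$, then $\delta\le3/5$ by (2.5). The matrices $\hat X$ and $\hat Z$ are within $1.05\,d<1$ of $I$, so they are positive definite. The formula for the gap follows by expansion. Finally, the first term in $e(w,\mu)$ equals

$$
\|Y^{-1/2}(\hat X-Y)Y^{-1/2}\|\le4(1.05\,d+5\delta)\le26\,d,
$$

and the second is bounded in the same way. □

For $\|D\|\le1/2$, put $\Gamma(D)=(I+D)^{1/4}(I-D)^{-1/4}$. Consider the update

$$
(G^+,\mu^+)=(s^{-1/2}G\,\Gamma(D),\ \mu/s^2). \tag{2.6}
$$

It is called a *correction* if $s=1$, and a *short step* if $s=\bar s:=1+1/(8\sqrt n)$.

**Lemma 2.4** *Suppose that $d\le1/2$. Let $\delta^+$ be the proximity at the new frame and $d^+$ the size of any inexact step there.*

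*(a) After a correction, $\delta^+\le0.45\,d$ and $d^+\le d/2$.*

*(b) After a correction with a dynamic forcing term, $\delta^+\le0.9\,d^2$ and $d^+\le d^2$.*

*(c) After a short step, $\delta^+\le2/5$ and $d^+\le1/2$.*

*Proof.* Let $V=(I-D^2)^{1/2}$. In the new frame, the current iterate is $(s(V+E_1),s(V+E_2))$, where $E_1=\Gamma^{-1}r\Gamma^{-1}/2$ and $E_2=\Gamma r\Gamma/2$. We have $\|E_i\|\le\sqrt3\|r\|/2$ and $\|I-V\|\le d^2/(1+\sqrt3/2)$. Hence (2.4) gives

$$
\delta^+\le s(0.54\,d^2+1.74\,\eta d)+(s-1)\sqrt n.
$$

All the assertions follow from this inequality and (2.5). □

## 3 Convergence

The algorithm combines the steps (2.6) with a fast phase, for which we need three definitions.

A frame is *ordered* if $G^\top G$ is diagonal with nonincreasing entries. Any frame can be ordered by multiplying $G$ on the right by an orthogonal matrix. This does not change the proximity.

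Given a matrix of *weights* $A=\operatorname{diag}(a_1,\dots,a_n)$, let

$$
\mathcal N=\{U\in\mathbb R^{n\times n}:U_{ij}=0\text{ unless }a_i>a_j\}.
$$

This is an algebra of nilpotent matrices. Denote the $2N$ coordinates $X_{ij},Z_{ij}$, $i\le j$, by $\xi_1,\dots,\xi_{2N}$, and put $\xi_0=1$. We give $\xi_p$ the weight

$$
\omega_p=\begin{cases}a_i+a_j&\text{if }\xi_p=X_{ij},\\1-a_i-a_j&\text{if }\xi_p=Z_{ij},\\0&\text{if }p=0.\end{cases}
$$

A *basis* of an admissible set $\mathcal G$ is a set $\mathcal B\subset\{1,\dots,2N\}$ of $N$ indices such that $\mathcal G$ is described by equations

$$
\xi_p=\sum_{q\in\{0,\dots,2N\}\setminus\mathcal B}Q_{pq}(\mathcal G)\,\xi_q,\qquad p\in\mathcal B.
$$

We call $Q(\mathcal G)$ the *tableau*. Near $\mathcal G$, the tableau and the pair $(S,b)$ are smooth functions of each other. Gaussian elimination with complete pivoting, followed by back substitution, finds a basis with

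$$
|Q_{pq}|\le2^N\quad\text{for }q\ne0. \tag{3.1}
$$

Scaling by $(\theta^A,\theta)$ multiplies $\xi_p$ by $\theta^{-\omega_p}$. It therefore preserves bases, and

$$
Q_{pq}(\mathcal G[\theta^A,\theta])=\theta^{\omega_q-\omega_p}Q_{pq}(\mathcal G). \tag{3.2}
$$

The entries with $\omega_q<\omega_p$ are the ones that can grow as $\theta\to0$. The fast phase changes the frame so as to annihilate them.

**Fast phase.** The input is an ordered frame $(G,\mu)$ and a matrix of weights $A$. Put $\theta_j=2^{1-2^j}$, so that $\theta_0=1$ and $\theta_{j+1}=\theta_j^2/2$.

1. Let $T_<$ be the orthogonal projection of $T(\mathcal F[G,\mu])$ onto $\mathcal N$. Find $W\in I+\mathcal N$ such that
$$
(A+T_<)W=WA, \tag{3.3}
$$
and set $H=GW$.

2. Choose a basis of $\mathcal F[H,\mu]$ satisfying (3.1). With this basis fixed, define, for $U\in\mathcal N$,
$$
\psi(U)=\big(Q_{pq}(\mathcal F[H(I+U),\mu])\big)_{\omega_q<\omega_p}.
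$$

3. Set $U_0=0$ and $C_1=W^{-1}$. For $j=1,2,\dots$, compute
$$
U_j=U_{j-1}-\psi'(U_{j-1})^\dagger\psi(U_{j-1}), \tag{3.4}
$$
$$
G_j=H(I+U_j)\,\theta_j^A\,C_j,\qquad\mu_j=\theta_j\mu. \tag{3.5}
$$
Take an inexact Newton step at $(G_j,\mu_j)$, with matrix $D_j$, size $d_j$ and iterate $w_j$. Set $C_{j+1}=C_j\Gamma(D_j)$.

Equation (3.3) reads $(a_i-a_j)W_{ij}=-(T_<W)_{ij}$ for $a_i>a_j$. It determines the rows of $W$ in order of increasing weight. Thus $W$ exists, is unique, and is a polynomial function of $T_<$.

The map $\psi$ has fewer than $N$ variables and at most $N(N+1)$ components. Its value and each partial derivative are obtained by linear algebra in $O(N^3)$ operations. Hence (3.4) costs $O(N^4)$ operations. If $\mathcal N=\{0\}$, this step is void.

**Algorithm 3.1** Start from a frame $(G_{\rm in},\mu_{\rm in})$ of proximity at most $2/5$. Compute an inexact Newton step, with a dynamic forcing term, at this frame and at every subsequent one. For $\ell=1,2,\dots$, perform the following cycle.

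1. Take $\ell$ short steps, and then $\ell$ corrections.
2. Let $(G,\mu)$ be an ordered version of the current frame, and let $T=T(\mathcal F[G,\mu])$. For each $i$, take as weight a fraction nearest to $T_{ii}/2$ among those with denominator at most $2^\ell$.
3. Run the fast phase with these weights. Accept its $j$th iteration if it is defined and
$$
d_j\le\tfrac12\,\theta_j^{\,2^{-\ell}}. \tag{3.6}
$$
At the first rejection, return to the last accepted frame and its Newton step, and begin the next cycle.

Short steps and corrections are always accepted. Each of them counts as an iteration, as does each accepted or rejected fast iteration. The rounding takes $O(n\ell)$ operations per cycle by continued fractions. For semidefinite programs, a strictly feasible reformulation with a known central point is provided by the self-dual embedding [7].

**Theorem 3.2** *Under Assumption 2.1, Algorithm 3.1 is well defined and its accepted iterates are strictly feasible. After $k$ iterations, the last accepted iterate satisfies*

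$$
\langle X,Z\rangle\le2n\mu_{\rm in}\exp\Big(-\frac{k}{14\sqrt n}\Big).
$$

*Proof.* By (2.5), Lemma 2.4 and (3.6), every accepted step has $d\le1/2$, so Lemma 2.3 applies. Each short step and each accepted fast iteration multiplies $\mu$ by at most $\bar s^{-2}$. Cycle $\ell$ begins with $\ell$ short steps and contains at most $\ell+1$ iterations that leave the accepted value of $\mu$ unchanged. Hence at least $k/3$ of the first $k$ iterations reduce $\mu$. The bound follows from $\log\bar s\ge1/(9\sqrt n)$. □

It remains to prove that some fast phase is never interrupted.

## 4 Technical lemmas

We begin with the structure of the central path.

**Lemma 4.1** *There are an orthogonal matrix $B$ and a matrix $A=\operatorname{diag}(a_i)$, with $0\le a_1\le\dots\le a_n\le1/2$ and $a_i\in c\,\mathbb Z$, such that*

$$
X(\mu)=B\mu^AY(\mu)\mu^AB^\top,\qquad Y(\mu)=Y_0+O(\mu^c),\qquad Y_0\succ0.
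$$

*Proof.* For $v\ne0$, the function $v^\top X(\mu)v$ is a positive power series in $\mu^{1/\rho}$. Hence there is $a(v)\in c\,\mathbb Z$ such that $\mu^{-a(v)}\|X(\mu)^{1/2}v\|$ has a positive limit. By (2.2), $a(v)\in[0,1/2]$.

By the triangle inequality, the sets $V_a=\{0\}\cup\{v\ne0:a(v)\ge a\}$ are nested subspaces. Thus $\mathbb R^n$ is the orthogonal sum of the spaces $V_a\cap V_{a+c}^\perp$, $a\in c\,\mathbb Z$. Every nonzero vector of $V_a\cap V_{a+c}^\perp$ has $a(v)=a$. Take orthonormal bases of these spaces, in increasing order of $a$, as the columns of $B$. Let $a_i$ be the corresponding values.

The matrix $Y(\mu)=\mu^{-A}B^\top X(\mu)B\mu^{-A}$ is positive definite and has a bounded diagonal, so it is bounded. Its entries are convergent Laurent series in $\mu^c$, and hence power series. This gives $Y(\mu)=Y_0+O(\mu^c)$ with $Y_0\succeq0$. By construction, $v^\top Y_0v>0$ for every eigenvector $v$ of $A$.

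Taking $\theta=1/2$ in (2.2) and letting $\mu\to0$, we obtain

$$
2^{-A}Y_0\,2^{-A}\preceq2nY_0.
$$

Therefore $\ker Y_0$ is invariant under $2^{-A}$. If this kernel were nonzero, it would contain an eigenvector of $A$, which is impossible. □

From now on, $A$ and $B$ are the matrices of Lemma 4.1, and we call the $a_i$ the *true weights*. Blocks of a matrix correspond to groups of equal weights. Thus $\mathcal N$ consists of the strictly block lower triangular matrices. Distinct weights differ by at least $c$.

**Lemma 4.2** *The sets $\mathcal F_\mu:=\mathcal F[B\mu^A,\mu]$ satisfy $\mathcal F_\mu=\mathcal F_0+O(\mu^c)$, where $\mathcal F_0$ is admissible and contains $(Y_0,Y_0^{-1})$. Moreover,*

$$
\mathcal F_0[\theta^A,\theta]=\mathcal F_0\quad\text{for all }\theta>0. \tag{4.1}
$$

*If $RR^\top=Y_0$, then*

$$
T(\mathcal F_0[R])=R^{-1}AR+(R^{-1}AR)^\top. \tag{4.2}
$$

*Proof.* The parameters $(S_\mu,b_\mu)$ of $\mathcal F_\mu$ are rational functions of $\mu^c$. The operator $S_\mu$ has norm at most one. The matrix $b_\mu$ is bounded, because $\mathcal F_\mu$ contains the convergent pair $(Y(\mu),Y(\mu)^{-1})$. So neither has a pole at zero, which proves the first assertion. Letting $\mu\to0$ in $\mathcal F_\mu[\theta^A,\theta]=\mathcal F_{\theta\mu}$ gives (4.1).

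By (4.1), $\mathcal F_0$ contains the curve $(\theta^AY_0\theta^A,\ \theta\,\theta^{-A}Y_0^{-1}\theta^{-A})$. Differentiate at $\theta=1$ and scale by $R$. With $M=R^{-1}AR$, we find that $(M+M^\top,I-M-M^\top)$ is parallel to $\mathcal F_0[R]$. This is (4.2). □

For a frame $(G,\mu)$, define

$$
\varepsilon=\mu^c+\delta(\mathcal F[G,\mu]),\qquad R=\mu^{-A}B^\top G,
$$

so that $\mathcal F[G,\mu]=\mathcal F_\mu[R]$. The next lemma shows that the tangent reveals the true weights. Its constants depend only on $\mathcal F$.

**Lemma 4.3** *For ordered frames with $\varepsilon$ small enough, $R$ and $R^{-1}$ are bounded. The lower triangular matrix $M$ defined by $M+M^\top=T:=T(\mathcal F[G,\mu])$ satisfies*

$$
M=R^{-1}AR+O(\varepsilon),\qquad T_{ii}/2=a_i+O(\varepsilon). \tag{4.3}
$$

*If (3.3) is solved with the true weights, then $W^{\pm1}$ are bounded and*

$$
RW=\Delta+O(\varepsilon), \tag{4.4}
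$$

*where $\Delta$ is block diagonal and $\Delta^{\pm1}$ are bounded.*

*Proof.* Lemma 2.3 gives $R^{-1}Y(\mu)R^{-\top}=I+O(\varepsilon)$. Hence $R^{\pm1}$ are bounded and $RR^\top=Y_0+O(\varepsilon)$.

Since the frame is ordered, the norm of the $j$th column of $G$ is its $j$th singular value. As $G=B\mu^AR$, this is at most $\|R\|_2\,\mu^{a_j}$. Consequently $R_{ij}=O(\mu^{a_j-a_i})$. Thus $R=L+O(\varepsilon)$, where $L$ is the block lower triangular part of $R$, and $L^{\pm1}$ are bounded.

The matrix $\tilde R=R(R^{-1}Y_0R^{-\top})^{1/2}$ satisfies $\tilde R\tilde R^\top=Y_0$ and $\tilde R=R+O(\varepsilon)$. By Lemma 4.2,

$$
T=T(\mathcal F_0[\tilde R])+O(\varepsilon)=M_0+M_0^\top+O(\varepsilon),\qquad M_0:=L^{-1}AL.
$$

The diagonal blocks of $A$ are scalar, so $M_0\in A+\mathcal N$. In particular $M_0$ is lower triangular, with the same diagonal as $A$. This proves (4.3), and also $A+T_<=M_0+O(\varepsilon)$.

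Let $\Delta$ be the block diagonal part of $L$. Its inverse is the block diagonal part of $L^{-1}$. The matrix $W_0=L^{-1}\Delta$ belongs to $I+\mathcal N$ and satisfies $M_0W_0=W_0A$. Since the solution of (3.3) depends polynomially on $T_<$, we get $W=W_0+O(\varepsilon)$. The remaining assertions follow. □

The following lemma takes the place of the usual nonsingularity assumption.

**Lemma 4.4** *Let $\Delta$ be invertible and block diagonal, and fix a basis of $\mathcal G=\mathcal F_0[\Delta]$. The derivative at zero of the map*

$$
U\in\mathcal N\ \longmapsto\ \big(Q_{pq}(\mathcal G[I+U])\big)_{\omega_q<\omega_p}
$$

*is injective.*

*Proof.* Since $\Delta$ commutes with $A$, the set $\mathcal G$ also has the invariance (4.1). Hence

$$
\mathcal G[I+U][\theta^A,\theta]=\mathcal G[I+\theta^{-A}U\theta^A].
$$

Let $\dot Q$ be the derivative at zero of the full tableau $U\mapsto Q(\mathcal G[I+U])$. Differentiating and using (3.2), we get

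$$
\dot Q_{pq}(\theta^{-A}U\theta^A)=\theta^{\omega_q-\omega_p}\dot Q_{pq}(U)\quad\text{for all }\theta>0.
$$

For $U\in\mathcal N$, the left side tends to zero as $\theta\to\infty$. Therefore $\dot Q_{pq}(U)=0$ whenever $\omega_q\ge\omega_p$.

Now let $U$ be in the kernel of the derivative in the statement. Then all the entries of $\dot Q(U)$ vanish, so the curve $t\mapsto\mathcal G[e^{tU}]$ has zero derivative at $t=0$. Since $\mathcal G[e^{(u+t)U}]=\mathcal G[e^{uU}][e^{tU}]$, the chain rule shows that its derivative vanishes everywhere. Thus $\mathcal G[e^{tU}]=\mathcal G$ for all $t$.

The set $\mathcal G$ contains $(Y,Y^{-1})$, where $Y=\Delta^{-1}Y_0\Delta^{-\top}\succ0$. By Lemma 2.2 it contains no other pair of this form. Hence $e^{-tU}Ye^{-tU^\top}=Y$ for all $t$, and $UY+YU^\top=0$. The matrix $Y^{-1/2}UY^{1/2}$ is then both skew-symmetric and nilpotent, so $U=0$. □

We can now show that the scaled problems met during the fast phase hardly change, although $\mu_j$ decreases quadratically. Put

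$$
\mathcal G_j=\mathcal F[H(I+U_j)\theta_j^A,\ \theta_j\mu],\qquad j\ge0.
$$

**Lemma 4.5** *There are $\varepsilon_1>0$ and $K>0$ with the following property. Start the fast phase with the true weights from an ordered frame with $\varepsilon\le\varepsilon_1$. Then all the $U_j$ are defined, and for all $j\ge0$,*

$$
\|\mathcal G_j\|\le K,\qquad\|\mathcal G_{j+1}-\mathcal G_j\|\le K\varepsilon\,\theta_j^c. \tag{4.5}
$$

*Proof.* Suppose not. Then there is a sequence of ordered frames, with bases satisfying (3.1), such that $\varepsilon\to0$ and the $k$th member violates the conclusion with $K=k$. We show that the conclusion holds with a fixed constant along a subsequence. The index $k$ is omitted, and all constants below are uniform along the subsequence.

By Lemma 4.3, we may assume that the basis $\mathcal B$ is constant, and that $\Delta$ and $RW$ tend to an invertible block diagonal matrix $\Delta_\infty$. Then

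$$
\mathcal F[H,\mu]=\mathcal F_\mu[RW]\longrightarrow\mathcal G:=\mathcal F_0[\Delta_\infty].
$$

The tableaux of these sets are bounded. For $q\ne0$ this is (3.1). For $q=0$ it follows because each set contains its point $(b/2,-b/2)$, which is bounded. Passing to a limit in their equations shows that $\mathcal B$ is a basis of $\mathcal G$.

*The map $\psi$ has a zero near the origin.* Consider the map $(P,U)\mapsto P(I+U)^{-1}$, where $P$ is block upper triangular and $U\in\mathcal N$. It is a local diffeomorphism at $(\Delta_\infty,0)$, and it sends $(\Delta,0)$ to $\Delta$. By (4.4), we can therefore write

$$
RW(I+U^*)=P,\qquad U^*=O(\varepsilon),\qquad P=\Delta+O(\varepsilon).
$$

Let $P_0$ be the block diagonal part of $P$. Because $P$ is block upper triangular,

$$
\theta^{-A}P\theta^A=P_0+O(\varepsilon\theta^c)
$$

uniformly for $\theta\in(0,1]$. Since $(\theta\mu)^c\le\varepsilon\theta^c$, Lemma 4.2 gives

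$$
\mathcal F[H(I+U^*),\mu][\theta^A,\theta]=\mathcal F_{\theta\mu}[\theta^{-A}P\theta^A]=\mathcal F_0[P_0]+O(\varepsilon\theta^c).
$$

Far enough along the subsequence, all these sets lie in a small neighborhood of $\mathcal G$. Their tableaux are thus bounded as $\theta\to0$. By (3.2), this forces $\psi(U^*)=0$.

*The iteration (3.4) converges to this zero.* On a fixed ball around the origin, the maps $\psi$ and their first two derivatives converge uniformly to those of the map in Lemma 4.4 for $\Delta_\infty$. Shrink the ball and discard finitely many members of the subsequence. Then $\psi'$ is injective on the ball, and $\psi'^\dagger$ and $\psi''$ are uniformly bounded there. The identity

$$
U_{j+1}-U^*=\psi'(U_j)^\dagger\big(\psi(U^*)-\psi(U_j)-\psi'(U_j)(U^*-U_j)\big)
$$

gives $\|U_{j+1}-U^*\|\le K_1\|U_j-U^*\|^2$ for a constant $K_1$. Eventually $K_1\|U^*\|\le1/2$, and the ball has radius larger than $2\|U^*\|$. By induction, all the $U_j$ lie in the ball and

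$$
\|U_j-U^*\|\le\theta_j\|U^*\|=O(\varepsilon\theta_j). \tag{4.6}
$$

*The remaining error stays small after rescaling.* We have

$$
\mathcal G_j=\mathcal F_{\theta_j\mu}\big[\theta_j^{-A}P\theta_j^A+\theta_j^{-A}RW(U_j-U^*)\theta_j^A\big].
$$

The weights lie in $[0,1/2]$. By (4.6), the second term in brackets is therefore $O(\varepsilon\theta_j^{1/2})$. As $c\le1/2$, we obtain

$$
\mathcal G_j=\mathcal F_0[P_0]+O(\varepsilon\theta_j^c)
$$

uniformly in $j$. This gives (4.5) with a fixed constant, a contradiction. □

## 5 Asymptotic behavior

We first analyze a single fast phase.

**Theorem 5.1** *Let Assumption 2.1 hold. There is $\bar\varepsilon>0$ such that the fast phase, started with the true weights from an ordered frame with $\varepsilon\le\bar\varepsilon$, is defined for all $j\ge1$ and has the following properties.*

*(a) For any forcing terms satisfying (2.3), $d_j\le2^{-j}$.*

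*(b) For dynamic forcing terms, $d_j\le\frac14\theta_j^{c/2}$.*

*Proof.* For $\|D\|\le1/2$, we have $\|\Gamma(D)^{\pm1}\|_2\le e^{\|D\|}$. As long as $d_i\le2^{-i}$ for all $i\le j$, it follows that

$$
\|C_{j+1}\|_2\le e\,\|W^{-1}\|_2,\qquad\|C_{j+1}^{-1}\|_2\le e\,\|W\|_2.
$$

By Lemma 4.3, these matrices stay in a fixed compact set of invertible matrices. Lemma 4.5 then gives a constant $K_2$ such that

$$
\delta(\mathcal G_{j+1}[C_{j+1}])\le\delta(\mathcal G_j[C_{j+1}])+K_2\varepsilon\theta_j^c. \tag{5.1}
$$

The left side is the proximity at $(G_{j+1},\mu_{j+1})$. For $j=0$, the first term on the right is $\delta(\mathcal F[G,\mu])\le\varepsilon$. For $j\ge1$, it is the proximity after a correction at $(G_j,\mu_j)$. By (2.5) and Lemma 2.4(a), there is a constant $K_3$ such that

$$
d_1\le K_3\varepsilon,\qquad d_{j+1}\le\tfrac12d_j+K_3\varepsilon\theta_j^c.
$$

Consequently

$$
2^{j+1}d_{j+1}\le K_3\varepsilon\sum_{i\ge0}2^{i+1}\theta_i^c.
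$$

The series converges, so the right side is at most one when $\varepsilon$ is small. This proves (a) by induction.

With dynamic forcing terms, (5.1) and Lemma 2.4(b) give $d_{j+1}\le d_j^2+K_3\varepsilon\theta_j^c$. Assume that $K_3\varepsilon\le1/16$. Then (b) holds for $j=1$. If it holds for $j$, then

$$
d_{j+1}\le\tfrac18\theta_j^c\le\tfrac14\theta_{j+1}^{c/2}.\qquad\square
$$

By Lemma 2.3, part (a) already gives strictly feasible iterates with $e(w_j,\mu_j)\to0$ and a quadratically decreasing gap. In contrast with [2], the forcing terms need not tend to zero for this conclusion. The reason is that the reduction of $\mu$ is carried by the rescaling (3.5), which is computed exactly.

We now come to the main result.

**Theorem 5.2** *Let Assumption 2.1 hold. Then Algorithm 3.1 reaches a cycle whose fast phase is never interrupted. The iterates $w_j=(X_j,Z_j)$ of that phase are strictly feasible, and*

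$$
\lim_{j\to\infty}\frac{\langle X_{j+1},Z_{j+1}\rangle}{\langle X_j,Z_j\rangle^2}=\frac1{2n\mu},
$$

*where $\mu$ is the barrier parameter at the start of the phase. Moreover, for some $\beta>0$,*

$$
e(w_j,\mu_j)=O\big(2^{-\beta2^j}\big),\qquad\|w_j-w^*\|=O\big(2^{-\beta2^j}\big).
$$

*Thus the gap converges Q-quadratically and the iterates converge R-quadratically.*

*Proof.* Suppose that every fast phase is interrupted. At step 2 of cycle $\ell$, the algorithm has taken $\ell(\ell+1)/2$ short steps and has just made $\ell$ corrections. By Lemma 2.4(b),

$$
\mu\le\mu_{\rm in}\,\bar s^{-\ell(\ell+1)},\qquad d\le2^{-2^\ell}.
$$

The corresponding value $\varepsilon_\ell$ of $\varepsilon$ therefore satisfies $4^\ell\varepsilon_\ell\to0$.

Take $\ell$ so large that $2^\ell\ge4\rho$, that $\varepsilon_\ell\le\bar\varepsilon$, and that $|T_{ii}/2-a_i|<4^{-\ell}/2$ for all $i$. The last condition can be met by (4.3). The true weights have denominators at most $2\rho$. Distinct fractions with denominators at most $2^\ell$ differ by at least $4^{-\ell}$. Hence rounding returns the true weights. Since $2^{-\ell}\le c/2$, Theorem 5.1(b) shows that (3.6) holds for every $j$, a contradiction.

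Now let $\ell$ be the final cycle. By (3.6), $d_j\to0$, so Lemma 2.3 gives $\langle X_j,Z_j\rangle/(n\mu_j)\to1$. The limit in the statement follows from $\mu_{j+1}=\mu_j^2/(2\mu)$. Finally, $e(w_j,\mu_j)\le26\,d_j$ and $w(\mu_j)=w^*+O(\mu_j^{1/\rho})$. The last two estimates follow with $\beta=\min\{2^{-\ell},1/\rho\}$. □

The path-following property of [1, 2] is recovered by a fixed number of further corrections.

**Corollary 5.3** *Let $\ell$ be the final cycle in Theorem 5.2. Apply $\ell+1$ corrections with dynamic forcing terms to a copy of each frame $(G_j,\mu_j)$. The resulting iterates $\tilde w_j$ are strictly feasible and satisfy*

$$
\tilde w_j=w(\mu_j)+O(\mu_j^2).
$$

*Proof.* By (3.6) and Lemma 2.4(b), the last Newton step has size at most $d_j^{\,2^{\ell+1}}\le\theta_j^2$. Apply Lemma 2.3. □

Our last result dispenses with the rounding and with the least-squares problems. Consider the following iteration, which solves two Newton systems for each value of $\mu$. Given an inexact step $D_k$ at $(G_k,\mu_k)$, let $(G,\mu_k)$ be an ordered version of $(G_k\Gamma(D_k),\mu_k)$. Let $M_k$ be the lower triangular matrix with $M_k+M_k^\top=T(\mathcal F[G,\mu_k])$, and set

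$$
G_{k+1}=G\,(\mu_{k+1}/\mu_k)^{M_k}. \tag{5.2}
$$

**Theorem 5.4** *Let Assumption 2.1 hold. There is $\bar\mu>0$ with the following property. Suppose that $\mu_0\le\bar\mu$, that $d_0\le\mu_0^{c/2}$, and that*

$$
\mu_k^{1+c/4}\le\mu_{k+1}\le\mu_k\quad\text{for all }k.
$$

*Then iteration (5.2), with exact tangents and dynamic forcing terms, produces strictly feasible iterates with $e(w_k,\mu_k)\le26\,\mu_k^{c/2}$.*

*Proof.* By Lemma 2.3, it suffices to show by induction that $d_k\le\mu_k^{c/2}$. If this holds at $k$, the corrected frame has $\varepsilon\le2\mu_k^c$. Put $\theta=\mu_{k+1}/\mu_k$. Then $\varepsilon/\theta\le2\mu_k^{3c/4}$, which is small.

Let $M^*=R^{-1}AR$. The matrices $e^{-tM^*}$ are uniformly bounded for $t\ge0$, and $M_k=M^*+O(\varepsilon)$ by (4.3). Since $\varepsilon|\log\theta|\le1$, variation of constants and Gronwall's inequality give

$$
\theta^{M_k}=\theta^{M^*}+O(\varepsilon|\log\theta|).
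$$

It follows that

$$
\theta^{-A}R\,\theta^{M_k}=R+O(\varepsilon|\log\theta|\,\theta^{-1/2})=R+O(\varepsilon/\theta).
$$

By Lemma 4.2,

$$
\mathcal F[G_{k+1},\mu_{k+1}]=\mathcal F_{\mu_{k+1}}[\theta^{-A}R\,\theta^{M_k}]=\mathcal F[G,\mu_k]+O(\varepsilon/\theta).
$$

Hence $d_{k+1}=O(\mu_k^{3c/4})$. On the other hand, $\mu_{k+1}^{c/2}\ge\mu_k^{9c/16}$, because $c\le1/2$. The induction therefore closes when $\bar\mu$ is small enough. □

The theorem allows the order $1+1/(8\rho)$. For small $\mu_0$ it also covers the superlinear rule $\mu_{k+1}=\mu_k/\log(1/\mu_k)$, which does not involve $\rho$.

## 6 Illustration

We report no numerical experiments. The following examples can be checked by hand.

Consider first the program

$$
\text{minimize }x_2\quad\text{subject to}\quad X=\begin{pmatrix}1&0&x_1\\0&x_1&0\\x_1&0&x_2\end{pmatrix}\succeq0.
$$

The dual equations are $Z_{33}=1$ and $Z_{22}+2Z_{13}=0$. The unique solution is $X^*=\operatorname{diag}(1,0,0)$, $Z^*=\operatorname{diag}(0,0,1)$, so strict complementarity fails. On the central path, $x_1=\sqrt{\mu/2}$ and $x_2=3\mu/2$. Thus

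$$
\rho=2,\qquad B=I,\qquad A=\operatorname{diag}(0,\tfrac14,\tfrac12),\qquad\mathcal F_0=\mathcal F.
$$

To first order in $U\in\mathcal N$, a tableau of $\mathcal F[I+U]$ is

$$
\begin{aligned}
X_{11}&=1,&X_{12}&=-U_{21},\\
X_{13}&=X_{22}-U_{31},&X_{23}&=-(U_{21}+U_{32})X_{22},\\
Z_{33}&=1,&Z_{13}&=-\tfrac12Z_{22}+U_{31}+(U_{21}+U_{32})Z_{23}.
\end{aligned}
$$

Up to sign, the nonzero entries with $\omega_q<\omega_p$ are $U_{21}$, $U_{31}$ and $U_{21}+U_{32}$. They determine $U$, as Lemma 4.4 asserts, although the optimality system is singular at the solution.

The second example is a standard chain of squarings (compare [23]):

$$
\text{minimize }x_m\quad\text{subject to}\quad x_1\ge0,\quad\begin{pmatrix}1&x_i\\x_i&x_{i+1}\end{pmatrix}\succeq0,\quad i=1,\dots,m-1.
$$

Here $n=2m-1$. The substitution $x_i\mapsto\theta^{2^{i-m}}x_i$ multiplies the objective by $\theta$ and changes the logarithmic barrier by a constant. Hence

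$$
x_i(\mu)=\mu^{2^{i-m}}x_i(1),\qquad\rho\ge2^{m-1}.
$$

To multiply $x_1(\mu)$ by $\epsilon\le1/2$, one must multiply $\mu$ by $\epsilon^{2^{m-1}}$. A method that divides $\mu$ by a fixed factor at each iteration needs a number of iterations proportional to $2^m\log(1/\epsilon)$. An uninterrupted fast phase needs at most $m+\lceil\log_2\log_2(1/\epsilon)\rceil$.

This comparison concerns only the final phase. The constant $\bar\varepsilon$ of Theorem 5.1 comes from a compactness argument and may be extremely small. Our results therefore do not give a global $\log\log(1/\epsilon)$ bound with constants polynomial in the size of the data.
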